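\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathbf{R}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sysn}{\textsc{NeurOnAl}-S}

\title{Neural Active Learning Revisited:\\
A Counterexample and a Short Proof of the Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Ban et al.\ (ICLR 2024) asserts that a neural active
learner has regret $\widetilde O(\sqrt{KT}\,S)$ over $T$ rounds with $K$
classes, where $S$ is the Neural Tangent Kernel (NTK) norm of the expected
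losses. Does this theorem have a simple proof? As printed it has none,
because it is false: on instances with $S=O(1)$ that meet its hypotheses,
every learner has regret $\Omega(T^{3/4})$. We prove two corrected statements
from one inequality for gradient descent. The first has the claimed form, with
the norm of the realized losses in place of $S$ and a term for pseudo-label
errors. The second keeps $S$ and has order $\sqrt S\,T^{3/4}$, which is optimal
for a fixed depth and number of classes. The proofs cover deep ReLU networks of
polynomial width and import only textbook inequalities.
\end{abstract}

\section{Introduction}

A stream-based active learner classifies instances as they arrive and chooses
which labels to request. Ban et al.\ \cite{ban24} proposed such a learner,
\sysn, in which one network fits the losses of the $K$ classes and a second
network fits the residual of the first. Their main guarantee
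\cite[Theorem 5.2]{ban24} says that for unit inputs, an NTK matrix
$\bH\succeq\lambda_0I$ and polynomial width, with probability $1-\delta$,
\begin{equation}\label{eq:claim}
\Reg(T)\le O(\sqrt T)\cdot\Big(\sqrt K\,S+\sqrt{2\log(3T/\delta)}\Big),
\qquad \mathbf N(T)\le O(T).
\end{equation}
Here $\Reg$ is the population regret and $\mathbf N$ counts queries. The bound
is free of both the input dimension and the effective dimension.

However, the argument in \cite{ban24} works with the NTK norm $S'$ of the
\emph{realized} losses, and reaches $S$ through the identity $\E[S']=S$ in the
proof of Lemma D.9. This identity fails under label noise, and so does
\eqref{eq:claim}. \textbf{We therefore do not prove the theorem as printed.} We
disprove it and prove corrected versions.

\textit{Counterexample}. No learner satisfies \eqref{eq:claim}, even if it
receives all labels and the exact value of $S$ (Theorem~\ref{thm:lower}). The
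same instances refute the low-noise and hard-margin variants
\cite[Theorems 5.1 and 5.3]{ban24}.

\textit{Theoretical analysis}. Theorem~\ref{thm:main} bounds the regret of
\sysn\ in terms of $S'$. It yields \eqref{eq:claim} when the labels are
noiseless, all of them are queried, and the depth is $O(K)$. It uses a
different learning rate from \cite{ban24}; Section~\ref{sec:regret} lists the
differences. Theorem~\ref{thm:noise} gives the optimal rate in terms of $S$.

\textit{Methodology}. The derivation of \eqref{eq:claim} in \cite{ban24} takes
eleven lemmas and imports the network estimates of \cite{als19,arora19}. Our
upper bounds take four lemmas, including a proof of the network estimates.
Three choices account for this. (1) The second network is compared with the
zero function, so nothing has to be known about its embedding. (2) The first
network is compared with a ridge solution, so $\lambda_0$ never appears.
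(3) We bound the sum of the \emph{squared} excess losses, which handles all
time prefixes and all margin conditions at once.

\section{Related Work}

Wang et al.\ \cite{wang21} analyzed active learning through the NTK. Their
bounds contain $\log\det(I+\bH)$, which is $\Omega(T)$ on our instances, so our
counterexample does not affect them. The predecessor \cite{ban22} of \sysn\
states its bound through a training error and a radius. The rate $T^{3/4}$ is
familiar from dimension-free linear bandits \cite{abe99,foster20}, and Deb et
al.\ \cite{deb23} note that standard online regression gives it for neural
bandits. Our counterexample is an Assouad-type construction as in \cite{at07},
with a pairing step added so that $S$ does not reveal the answer.
Proposition~\ref{prop:labels} is the star-number obstruction of
\cite{hy15,sekhari23}.

For the upper bounds, the closest proof is that of Cao and Gu \cite{cg19}, who
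combine linearization, online gradient descent and an online-to-batch
conversion \cite{ccg04}. We follow this plan with the square-loss potential
argument of Cesa-Bianchi, Long and Warmuth \cite{clw96}. Lemma~\ref{lem:wide}
is known in substance. Its first part uses the sparse-perturbation method of
Allen-Zhu, Li and Song \cite{als19}. Its second part is a $K$-output form of
\cite[Theorem 3.1]{arora19}, which we obtain by taking traces in the recursion
of \cite{jgh18}. Another finite-width proof that does not assume gradient
independence is in \cite{tg25}.

\section{Problem Definition}\label{sec:def}

Let $(x_t,y_t)$, $t\in[T]$, be i.i.d., where $x_t\in\R^d$ is a unit vector,
$y_t\in[K]$ and $K\ge2$. For a loss $\ell:[K]^2\to[0,1]$, put
$u_t=(\ell(k,y_t))_{k\in[K]}$ and $h(x)=\E[u_t\mid x_t=x]$. Let $k^*(x)$
minimize $h(x)[k]$, and let $\mathrm{gap}(x)$ be the difference between the two
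smallest entries of $h(x)$. Norms are Euclidean or operator norms. Dropping a
time index means stacking over $t$; thus $u=(u_t)_t$ and $h=(h(x_t))_t$ lie in
$\R^{TK}$.

\para{Regret.} The excess risk of a classifier $k(\cdot)$ is
$\E_x\big[h(x)[k(x)]-h(x)[k^*(x)]\big]$ for a fresh input $x$. The regret
$\Reg(T)\le T$ is the sum of the excess risks of the classifiers used in the
$T$ rounds, and $\mathbf N(T)\le T$ is the number of queries.

\para{Kernel.} For standard Gaussians $a,b$ with correlation $\rho$, and
$\sigma(z)=\max(z,0)$, let
\[
\psi_1(\rho)=2\E[\sigma(a)\sigma(b)],\qquad
\psi_0(\rho)=2\PP(a>0,b>0)=1-\arccos(\rho)/\pi=\psi_1'(\rho).
\]
So $\psi_1$ is $1$-Lipschitz and $\psi_0$ is $\frac12$-H\"older. Starting from
$\Sigma^0=(\langle x_t,x_{t'}\rangle)_{t,t'}$ and $\Theta^0=0$, define
entrywise
\[
\Sigma^l=\psi_1(\Sigma^{l-1}),\qquad
\Theta^l=\psi_0(\Sigma^{l-1})\,\big(\Theta^{l-1}+\Sigma^{l-1}/2\big).
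\]
These matrices are positive semidefinite (for $\Theta^l$, by the Schur product
theorem), with diagonal entries $1$ and $l/2$. The NTK matrix of depth $L\ge2$
and the two complexity terms are
\[
\bH=(\Sigma^{L-1}+\Theta^{L-1})\otimes I_K,\qquad
S=\sqrt{h^\top\bH^{-1}h},\qquad S'=\sqrt{u^\top\bH^{-1}u}.
\]
Quadratic forms in $\bH^{-1}$ are read as $\infty$ when $\bH$ is singular. The
indexing is that of \cite{cg19,wang21}. Definition C.1 of \cite{ban24} runs the
recursion one step further than the network has hidden layers; our lower
bounds hold with either indexing.

\section{The Algorithm}

\para{Networks.} Both networks have the form
\[
F(x;\theta)=\sqrt m\,W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x))\in\R^K
\]
with hidden width $m$. The initial entries are independent, $N(0,2/m)$ in the
hidden layers and $N(0,1/(Km))$ in $W_L$. Gradients are computed by
backpropagation with $\sigma'(0)=0$. The proof of \cite[Lemma D.8]{ban24} takes
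the initial output to be zero. We enforce this in the usual way \cite{cob19},
setting $f_i(x;\theta^i)=F(x;\theta^i)-F(x;\htheta^i_1)$, where $\htheta_1^i$
is the initialization of network $i$. The score is
\[
f(x;\theta)=f_1(x;\theta^1)+f_2\big(\phi(x;\theta^1);\theta^2\big).
\]
Here $\phi$ is any measurable map into unit vectors, such as the normalized
embedding of \cite[Definition 4.1]{ban24}.

\para{Stream-based Algorithm.} Fix a learning rate $\eta$, a parameter
$\gamma\in[0,\infty]$ and thresholds $\beta_t>0$ in advance. Round $t$ of
\sysn\ is as follows.
\begin{enumerate}
\item Draw $\theta_t$ uniformly from $\htheta_1,\dots,\htheta_t$. Receive
$x_t$ and predict $\arg\min_kf(x_t;\theta_t)[k]$.
\item If the two smallest scores differ by less than $2\gamma\beta_t$, query
and set $\tilde y_t=y_t$. Otherwise let $\tilde y_t$ be the prediction. Put
$\tilde u_t=(\ell(k,\tilde y_t))_k$.
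\item Obtain $\htheta_{t+1}$ from $\htheta_t$ by one gradient step of size
$\eta$ on half the squared error of each network. The first has input $x_t$ and
target $\tilde u_t$. The second has input $\phi(x_t;\htheta^1_t)$ and target
$\tilde u_t-f_1(x_t;\htheta^1_t)$.
\end{enumerate}
Let $k_t(x)=\arg\min_kf(x;\htheta_t)[k]$, with a fixed rule for ties, and
$\Delta_t(x)=h(x)[k_t(x)]-h(x)[k^*(x)]$. As in \cite[Lemma D.10]{ban24}, we
average over the draw in step 1:
\begin{equation}\label{eq:regret}
\Reg(T)=\sum_{t=1}^T\frac1t\sum_{\tau=1}^t\E_x\Delta_\tau(x).
\end{equation}
Omitting this average costs an additive $O(\sqrt{T\log(2/\delta)})$, by Azuma's
inequality. The pseudo-label error is $M=\|\tilde u-u\|^2$, which is zero when
$\gamma=\infty$.

\section{Regret Analysis}\label{sec:regret}

We begin with the counterexample. The low-noise condition with exponent
$\alpha$ is $\PP(|h(x)[1]-\frac12|\le z)\le z^\alpha$ for $0<z<\frac12$.

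\begin{theorem}[Binary Classification]\label{thm:lower}
Let $K=2$ with the 0-1 loss, $\alpha\ge0$, $A\ge1$, $T\ge4^{\alpha+4}A$ and
$\epsilon=(A/T)^{1/(\alpha+4)}$. There is a finite family of distributions in
dimension $O(T^3)$ with the following properties.
\begin{itemize}
\item[(a)] Each has low-noise exponent $\alpha$ and $\mathrm{gap}\ge2\epsilon$.
Under each, with probability at least $1-1/T$, we have $\bH\succeq2^{-L}I/3$ and
$S^2\le2^{L+11}A$.
\item[(b)] For every learner, even one given all $T$ labeled examples and the
value of $S$ in advance, some member of the family has
$\E\,\Reg(T)\ge\frac1{64}A^{\frac{\alpha+1}{\alpha+4}}T^{\frac3{\alpha+4}}$.
\end{itemize}
\end{theorem}

Fix $L$ and take $A=1$ and $\delta=1/T$, so that the exceptional events add at
most $2$ to $\E\,\Reg(T)$. For $\alpha=0$, \eqref{eq:claim} would give
$\E\,\Reg(T)=O(\sqrt{T\log T})$, and the hard-margin bound
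\cite[Theorem 5.3]{ban24} would give $O(T^{1/4}\log T)$. Both contradict the
lower bound $T^{3/4}/64$. For every finite $\alpha$, the bound
$\widetilde O(T^{1/(\alpha+2)})$ of \cite[Theorem 5.1]{ban24} fails as well,
since $\frac1{\alpha+2}<\frac3{\alpha+4}$.

The corrected form of \eqref{eq:claim} comes next. From now on $\kappa=1+L/K$,
$C_0$ is a large absolute constant, and $O(\cdot)$ hides absolute constants
only. Probabilities are over the data and the algorithm.

\begin{theorem}[Stream-based]\label{thm:main}
Let $m\ge(C_0TKL)^{96}$, $\eta=1/(2\kappa m)$, $\gamma\in[0,\infty]$ and
$\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Reg(T)\le O(\sqrt T)\cdot\Big(\sqrt{K+L}\,S'+\sqrt M+\sqrt{\log(3/\delta)}\Big),
\end{equation}
and for all $\epsilon>0$,
\begin{equation}\label{eq:margin}
\Reg(T)\le O\big((K+L)S'^2+M+\log(3/\delta)\big)\frac{1+\log T}{\epsilon}
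+\epsilon T\,\PP(\mathrm{gap}(x)<\epsilon).
\end{equation}
\end{theorem}

Apart from the zero initial output and the indexing of $\bH$ fixed above,
\eqref{eq:main} departs from \eqref{eq:claim} in four ways.
\begin{enumerate}
\item It has $S'$ in place of $S$. The two agree when $y_t$ is a function of
$x_t$. In general, independence and $(\bH^{-1})_{ii}\ge1/\bH_{ii}$ give
$\E S'^2\ge S^2+\frac2{L+1}\E\|u-h\|^2$ conditionally on the inputs. So
\eqref{eq:main} is a bound for small noise.
\item It contains $M$. The choice $\gamma=\infty$ removes this term and
respects the label bound in \eqref{eq:claim}. We do not bound $M$ for finite
$\gamma$.
\item The learning rate is $1/(2\kappa m)$ instead of $\Theta(S/(m\sqrt{TK}))$.
\item It has $K+L$ in place of $K$. The proof of \cite[Lemma D.6]{ban24}
assumes $L\le K$.
\end{enumerate}
The width does not depend on $S$, $\lambda_0$, $d$ or $\delta$. When $M=0$ and
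$L=O(K)$, choosing $\epsilon$ in \eqref{eq:margin} gives the regret rates of
\cite[Theorems 5.1 and 5.3]{ban24} with $S'$ for $S$, up to logarithms.

Under arbitrary noise, the following bound holds in terms of $S$ itself.

\begin{theorem}[Stream-based, noisy labels]\label{thm:noise}
Fix $\bar S>0$ and $\delta\in(0,1)$. Let $m\ge(C_0TKL)^{96}$,
$\eta=\bar S/(m\sqrt{\kappa T})$ and $\gamma=\infty$. With probability at least
$1-\delta$, if $S\le\bar S$ then
\[
\Reg(T)\le O\Big(\big(K(K+L)\big)^{1/4}\sqrt{\bar S}\,T^{3/4}
+\sqrt{KT\log(3/\delta)}\Big).
\]
\end{theorem}

For fixed $K$ and $L$, this learning rate has the order prescribed in
\cite{ban24}. Theorem~\ref{thm:lower} with $\alpha=0$ and
$A=\bar S^2/2^{L+11}\in[1,T/256]$ shows that the dependence on $\bar S$ and $T$
is optimal.

Finally, \cite[Theorem 5.3]{ban24} also claims logarithmically many queries
under a constant gap. Replacing $S$ by an upper bound on $S'$ does not restore
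that claim.

\begin{proposition}[Label Complexity]\label{prop:labels}
Let $K=2$ with the 0-1 loss. There is a finite family of noiseless
distributions, each with $\bH\succeq2^{-L}I/3$ and $S^2=S'^2\le9\cdot2^L$ with
probability at least $1-1/T$, such that every stream-based learner with
parameters fixed in advance has
$\max\{\E\,\mathbf N(T),\E\,\Reg(T)\}\ge\sqrt T/8$ on some member.
\end{proposition}

\section{Conclusion}

A bound on the NTK norm of the expected losses gives dimension-free regret of
order $T^{3/4}$, and no better. The rate $\sqrt T$ holds under a bound on the
norm of the realized losses. Both upper bounds come from applying the classical
square-loss inequality once to each network.

\appendix

\section{Proof of Theorem~\ref{thm:main} and Theorem~\ref{thm:noise}}

Put $n=m^{1/96}\ge C_0TKL$. Consider one network with initialization $\theta_0$
and fixed unit inputs $x_1,\dots,x_T$ of any dimension. In the rescaled
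parameter $\omega=\sqrt m(\theta-\theta_0)$, write
\[
F_t(\omega)=F(x_t;\theta)-F(x_t;\theta_0),\qquad
J_t(\omega)=\nabla_\theta F(x_t;\theta)/\sqrt m,\qquad J_t=J_t(0).
\]
Thus $J_t(\omega)$ is the Jacobian of $F_t$. It has $K$ rows, and $J$ stacks
the matrices $J_t$.

\begin{lemma}[Wide Networks]\label{lem:wide}
With probability at least $1-e^{-n}$:
\begin{itemize}
\item[(a)] $\|J_t(\omega)-J_t\|\le n^{-2}$ for all $t$ and all
$\|\omega\|\le n$;
\item[(b)] $\|JJ^\top-(\Sigma^{L-1}+\Theta^{L-1}/K)\otimes I_K\|\le n^{-2}$.
\end{itemize}
\end{lemma}

\begin{proof}
We use three standard facts \cite{ver18}.
\begin{itemize}
\item \emph{Bernstein.} For $0<z\le1$, an average of $m$ independent variables
of sub-exponential norm $O(b)$ is within $bz$ of its mean, except with
probability $2e^{-\Omega(mz^2)}$.
\item \emph{Hanson--Wright.} For a standard Gaussian $\xi\in\R^{2m}$, a fixed
matrix $Q$ and $0<z\le1$, we have $|\xi^\top Q\xi-\tr Q|\le mz\|Q\|$, except
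with probability $2e^{-\Omega(mz^2)}$.
\item A standard Gaussian matrix with both sides at most $m$ has norm
$O(\sqrt m)$, except with probability $2e^{-m}$. Hence $\|W_l\|=O(1)$ for
$2\le l\le L$.
\end{itemize}
We shall intersect $n^{O(1)}$ events, each failing with probability
$e^{-\Omega(n^2)}$. For large $C_0$ the total is below $e^{-n}$. Whenever we
use the randomness of layer $l$, we condition on earlier layers that satisfy
the bounds already obtained for them, and write $w_1,\dots,w_m$ for the rows of
$W_l$. For one of the inputs $x$, let
\[
g_0=x,\qquad z_l=W_lg_{l-1},\qquad g_l=\sigma(z_l),\qquad
D_l=\operatorname{diag}(\mathbf 1\{z_l>0\})
\]
at initialization. Primes refer to a second input $x'$, possibly equal to $x$,
and $\Sigma^l,\Theta^l$ denote the corresponding entries.

\emph{Step 1: activations.} Let $\rho_l$ be the cosine of the angle between
$g_l$ and $g_l'$. Bernstein's inequality with $z=n/\sqrt m$ gives
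\[
\langle g_l,g_l'\rangle=\|g_{l-1}\|\|g'_{l-1}\|
\big(\psi_1(\rho_{l-1})+O(n/\sqrt m)\big).
\]
The case $x'=x$ controls the norms, so
$\rho_l=\psi_1(\rho_{l-1})+O(n/\sqrt m)$. Since $\psi_1$ is $1$-Lipschitz and
$L\le n$,
\begin{equation}\label{eq:forward}
\|g_l\|=1+O(n^{-46}),\qquad\rho_l=\Sigma^l+O(n^{-46}).
\end{equation}
The coordinates of $z_l$ are independent Gaussians of variance at least $1/m$,
so each lies in $[-m^{-5/6},m^{-5/6}]$ with probability at most $m^{-1/3}$. By
Bernstein's inequality, at most $2m^{2/3}$ of them do.

\emph{Step 2: products.} Let $s=\lfloor m/n^4\rfloor$. Call
$\bar D_l=D_l+E_l$ \emph{admissible} if $E_l$ is diagonal with entries in
$[-1,1]$, at most $s$ of them nonzero. We claim that, for all admissible
choices simultaneously,
\begin{equation}\label{eq:products}
\text{every consecutive subproduct of }
W_L\bar D_{L-1}W_{L-1}\cdots W_2\bar D_1\text{ has norm }O(n^2).
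\end{equation}
Single factors have norm $O(1)$, so it suffices to treat
$\Pi=\bar D_lW_l\cdots\bar D_jW_j$ with $2\le j\le l<L$. By convexity in each
$E_i$, we may take its entries in $\{0,\pm1\}$. Fix such matrices. If $v$ is
determined by the layers before $l$, the symmetry $w_i\mapsto-w_i$ gives
\[
\E\big[\mathbf 1\{\langle w_i,g_{l-1}\rangle>0\}\langle w_i,v\rangle^2\big]
\le\|v\|^2/m,\qquad\text{so}\qquad
\E\|\bar D_lW_lv\|^2\le(1+8s/m)\|v\|^2.
\]
By Bernstein's inequality, $\|\bar D_lW_lv\|^2\le(1+2/n)\|v\|^2$ except with
probability $2e^{-\Omega(m/n^2)}$. Iterating over the layers, a fixed unit
vector $v$ has $\|\Pi v\|\le e$ except with probability $2Le^{-\Omega(m/n^2)}$.

Split the coordinates into $\lceil m/s\rceil$ blocks of size at most $s$. Take
a $\frac12$-net of at most $5^s$ points on the unit sphere of each block. The
number of choices of $j$, $l$, the $E_i$ and a net point is at most
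$L^2(3m)^{sL}m5^s=e^{O(m\log n/n^3)}$, so a union bound applies. Then $\Pi$ has
norm at most $2e$ on each block, and
$\|\Pi\|\le2e\sqrt{\lceil m/s\rceil}=O(n^2)$.

\emph{Step 3: part (a).} Tildes refer to the network with weights $W_l+U_l$,
where $\|U_l\|\le n/\sqrt m$. We show by induction that
$\|\tilde z_l-z_l\|\le n^5/\sqrt m$. This bound implies $\|\tilde g_l\|\le2$.
A coordinate where $\tilde D_l\ne D_l$ has
$|z_{l,i}|\le|\tilde z_{l,i}-z_{l,i}|$, so by Step 1 the bound also implies
that there are at most
\[
2m^{2/3}+m^{5/3}\|\tilde z_l-z_l\|^2\le n^{75}\le s
\]
such coordinates. Hence $\tilde D_l$ is admissible. Taking difference quotients
of $\sigma$ on those coordinates gives
$\tilde g_l-g_l=\bar D_l(\tilde z_l-z_l)$ with $\bar D_l$ admissible. Now
$\tilde z_1-z_1=U_1x$, and if the bound holds before layer $l$, then
\[
\tilde z_l-z_l=W_l\bar D_{l-1}(\tilde z_{l-1}-z_{l-1})+U_l\tilde g_{l-1}.
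\]
Unrolling this and using \eqref{eq:products} gives
$\|\tilde z_l-z_l\|\le L\cdot O(n^2)\cdot2n/\sqrt m\le n^5/\sqrt m$, which
closes the induction.

Fix an output $k$, and define row vectors $b_L=e_k^\top$,
$c_l=b_{l+1}W_{l+1}$ and $b_l=c_lD_l$. The block of the Jacobian for output $k$
and layer $l$ is $b_l^\top g_{l-1}^\top$. By \eqref{eq:products},
$\|b_l\|=O(n^2)$. Given the hidden layers, each entry of $c_l$ is a centered
Gaussian of standard deviation $O(n^2/\sqrt m)$. So
$\|c_l\|_\infty=O(n^3/\sqrt m)$, and
$\|c_l(\tilde D_l-D_l)\|\le n^{75/2}\|c_l\|_\infty\le n^{-7}$. Unroll
\[
\tilde b_l-b_l=(\tilde b_{l+1}-b_{l+1})W_{l+1}\tilde D_l
+\tilde b_{l+1}U_{l+1}\tilde D_l+c_l(\tilde D_l-D_l),\qquad\tilde b_L=b_L.
\]
If $\|\tilde b_j-b_j\|\le1$ for all $j>l$, then \eqref{eq:products} gives
\[
\|\tilde b_l-b_l\|\le L\cdot O(n^2)\cdot\big(O(n^3/\sqrt m)+n^{-7}\big)
=O(n^{-4}).
\]
By downward induction this holds for every $l$. Each of the $KL\le n$ blocks
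therefore moves by $O(n^{-4})$ in Frobenius norm, which proves (a).

\emph{Step 4: part (b).} Summing the inner products of the blocks over the
layers shows that the $(x,x')$ block of $JJ^\top$ is
$\langle g_{L-1},g'_{L-1}\rangle I_K+W_LB_{L-1}W_L^\top$, where
\[
B_0=0,\qquad
B_l=D_l\big(\langle g_{l-1},g'_{l-1}\rangle I+W_lB_{l-1}W_l^\top\big)D_l'.
\]
Unrolling and \eqref{eq:products} give $\|B_l\|=O(n^5)$. The normalized trace
$q_l=\tr B_l/m$ is the average of the conditionally independent variables
\[
\chi_i\big(\langle g_{l-1},g'_{l-1}\rangle+w_i^\top B_{l-1}w_i\big),\qquad
\chi_i=\mathbf 1\{\langle w_i,g_{l-1}\rangle>0,\ \langle w_i,g'_{l-1}\rangle>0\}.
\]
They have sub-exponential norm $O(n^5)$, because the quadratic term vanishes for
$l=1$ and $\|w_i\|^2$ has sub-exponential norm $O(1)$ for $l\ge2$. The
indicator $\chi_i$ has mean $\psi_0(\rho_{l-1})/2$. It depends only on the
projection of $w_i$ onto a space of dimension at most two, and is independent
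of the orthogonal component. Hence
$\E[\chi_iw_i^\top B_{l-1}w_i]=\psi_0(\rho_{l-1})q_{l-1}+O(\|B_{l-1}\|/m)$, and
Bernstein's inequality gives
\[
q_l=\psi_0(\rho_{l-1})\big(q_{l-1}+\langle g_{l-1},g'_{l-1}\rangle/2\big)
+O(n^6/\sqrt m).
\]
Compare this with the recursion for $\Theta^l$. By \eqref{eq:forward} and
H\"older continuity, $\psi_0(\rho_{l-1})=\psi_0(\Sigma^{l-1})+O(n^{-23})$. As
$0\le\psi_0\le1$ and $|\Theta^{l-1}+\Sigma^{l-1}/2|\le n$, the error
$|q_l-\Theta^l|$ grows by at most $O(n^{-22})$ per layer. So
$q_{L-1}=\Theta^{L-1}+O(n^{-21})$. Finally, each entry of $W_LB_{L-1}W_L^\top$
is a quadratic form in at most two rows of $W_L$. By Hanson--Wright it is
within $O(n^6/\sqrt m)$ of the corresponding entry of $q_{L-1}I_K/K$. The
matrix in (b) thus has entries $O(n^{-21})$ and side $TK\le n$, which proves
(b).
\end{proof}

\subsection{Main Lemmas}

Put $\mu=\eta m\kappa$, and assume $0<\mu\le\frac12$.

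\begin{lemma}[Loss Bound]\label{lem:sgd}
Suppose (a) and (b) of Lemma~\ref{lem:wide} hold. Given targets with
$\|a\|\le n/2$, run gradient descent from $\omega_1=0$:
\[
r_t=F_t(\omega_t)-a_t,\qquad
\omega_{t+1}=\omega_t-\tfrac\mu\kappa J_t(\omega_t)^\top r_t.
\]
Then for every $\|\omega^*\|\le n$,
\[
(1-\mu)\|r\|^2\le\tfrac\kappa\mu\|\omega^*\|^2
+\big(\|a-J\omega^*\|+3\sqrt T/n\big)^2.
\]
\end{lemma}

\begin{proof}
Let $\|\omega\|\le n$. By (b), $\|J_t\|^2\le1+\frac{L-1}{2K}+n^{-2}$, so (a)
gives $\|J_t(\omega)\|^2\le\kappa$. Along the segment from $0$ to $\omega$ the
pre-activations are piecewise polynomial, so the activation pattern changes
finitely often. Integrating (a) therefore gives
$\|F_t(\omega)-J_t\omega\|\le1/n$. Consequently, while $\|\omega_t\|\le n$,
\[
J_t(\omega_t)(\omega_t-\omega^*)=r_t+d_t,\qquad
\|d_t\|\le\|a_t-J_t\omega^*\|+3/n.
\]
Expand the square and use $-2\langle r_t,r_t+d_t\rangle\le\|d_t\|^2-\|r_t\|^2$:
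\begin{equation}\label{eq:potential}
\|\omega_{t+1}-\omega^*\|^2\le\|\omega_t-\omega^*\|^2
+\tfrac\mu\kappa\big(\|d_t\|^2-(1-\mu)\|r_t\|^2\big).
\end{equation}
Summing \eqref{eq:potential} with $\omega^*=0$ shows inductively that
$\|\omega_{t+1}\|\le\|a\|+3\sqrt T/n\le n$. Summing it with the given
$\omega^*$ proves the lemma.
\end{proof}

Let $\hat f_t=f(x_t;\htheta_t)$ be the score of the current iterate of \sysn.

\begin{lemma}[Two Networks]\label{lem:two}
With probability at least $1-e^{-T}$, every $v\in[0,1]^{TK}$ with
$Kv^\top\bH^{-1}v\le T$ satisfies
\[
\|\hat f-\tilde u\|^2\le(1+6\mu)\|\tilde u-v\|^2
+\frac{4(K+L)}\mu\,v^\top\bH^{-1}v+8.
\]
\end{lemma}

\begin{proof}
Condition on the inputs and apply Lemma~\ref{lem:wide} to the first network.
Given also its initialization, the inputs of the second network are determined
by $(\tilde y_t)_t\in[K]^T$. Apply Lemma~\ref{lem:wide} to the second network
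for each of these sequences. The total failure probability is at most
$(1+K^T)e^{-n}\le e^{-T}$.

For the first network, (b) gives $G:=JJ^\top+n^{-2}I\succeq\bH/K$. The ridge
solution $\omega^*=J^\top G^{-1}v$ has $v-J\omega^*=n^{-2}G^{-1}v$, so
\[
\|\omega^*\|^2+n^2\|v-J\omega^*\|^2=v^\top G^{-1}v\le Kv^\top\bH^{-1}v\le T.
\]
Let $r^1$ be the residuals of the first network. Lemma~\ref{lem:sgd} with
$a=\tilde u$, together with $\|\tilde u-v\|\le\sqrt{TK}$, gives
\[
(1-\mu)\|r^1\|^2
\le\tfrac{K+L}\mu v^\top\bH^{-1}v+\big(\|\tilde u-v\|+4\sqrt T/n\big)^2
\le\tfrac{K+L}\mu v^\top\bH^{-1}v+\|\tilde u-v\|^2+1.
\]
With the comparator $0$ it gives $\|r^1\|\le3\sqrt{TK}$. The second network has
targets $-r^1$ and residuals $\hat f-\tilde u$, so Lemma~\ref{lem:sgd} with the
comparator $0$ gives $(1-\mu)\|\hat f-\tilde u\|^2\le\|r^1\|^2+1$. Combine the
two bounds using $(1-\mu)^{-2}\le1+6\mu\le4$.
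\end{proof}

\begin{lemma}[Population Error]\label{lem:pop}
Let $V=\sum_t\E_x\Delta_t(x)^2$, and let $v$ be either $u$ or $h$. With
probability at least $1-\delta/3$,
\[
V\le4\|\hat f-v\|^2+2\log(3/\delta).
\]
Moreover, we always have $\Reg(T)\le2\sqrt{TV}$ and, for all $\epsilon>0$,
\[
\Reg(T)\le(1+\log T)V/\epsilon+\epsilon T\,\PP(\mathrm{gap}(x)<\epsilon).
\]
\end{lemma}

\begin{proof}
Let $Y_t=\big(v_t[k_t(x_t)]-v_t[k^*(x_t)]\big)_+^2\in[0,1]$. Since $k_t(x_t)$
minimizes $\hat f_t$, we have $Y_t\le2\|\hat f_t-v_t\|^2$. Let $\E_t$ denote
expectation given the history before round $t$, which determines $\htheta_t$.
Given also $x_t$, the mean of $v_t$ is $h(x_t)$, so Jensen's inequality gives
$\E_tY_t\ge\E_x\Delta_t(x)^2$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the products
of the factors $\exp(\frac12\E_tY_t-Y_t)$ form a supermartingale. Markov's
inequality gives the first claim.

By Cauchy--Schwarz, the inner sum in \eqref{eq:regret} is at most $\sqrt{tV}$,
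which gives the second claim. For the third, $\Delta_\tau(x)$ is either $0$ or
at least $\mathrm{gap}(x)$. Hence
$\Delta_\tau\le\Delta_\tau^2/\epsilon+\epsilon\mathbf 1\{\mathrm{gap}<\epsilon\}$,
and we substitute this in \eqref{eq:regret}.
\end{proof}

\subsection{Regret Bounds}

Both theorems follow from bounds on $V$. Since $V\le T$, we may assume
$\log(3/\delta)\le T$. Lemma~\ref{lem:two} then fails with probability at most
$\delta/3$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $\mu=\frac12$. If $KS'^2>T$, then $V\le KS'^2$. Otherwise
Lemma~\ref{lem:two} with $v=u$ gives
\[
\|\hat f-u\|^2\le2\|\hat f-\tilde u\|^2+2M\le16(K+L)S'^2+10M+16.
\]
By Lemma~\ref{lem:pop}, $V=O((K+L)S'^2+M+\log(3/\delta))$ in both cases, and
\eqref{eq:main} and \eqref{eq:margin} follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Here $\tilde u=u$ and $\mu=\bar S\sqrt{\kappa/T}$. Let
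$Z=\bar S\sqrt{K(K+L)T}=\mu TK$. It suffices to show $V=O(Z+K\log(3/\delta))$,
so assume $Z\le T$. Then $\mu\le1/K\le\frac12$ and $K\bar S^2\le T$.

Put $\xi=u-h$ and $p=\hat f-h$. Given the history and $x_t$, the variable
$\langle p_t,\xi_t\rangle$ is centered and lies in an interval of length
$\sqrt K\|p_t\|$. By Hoeffding's lemma, the products of the factors
$\exp\big(\frac2K\langle p_t,\xi_t\rangle-\frac1{2K}\|p_t\|^2\big)$ form a
supermartingale. So with probability at least $1-\delta/3$,
\[
2\langle p,\xi\rangle\le\|p\|^2/2+K\log(3/\delta).
\]
If $S\le\bar S$, then Lemma~\ref{lem:two} with $v=h$ and $\|\xi\|^2\le TK$
gives
\[
\|p\|^2-2\langle p,\xi\rangle=\|\hat f-u\|^2-\|\xi\|^2
\le6\mu TK+4(K+L)\bar S^2/\mu+8=10Z+8.
\]
Hence $\|p\|^2=O(Z+K\log(3/\delta))$, and Lemma~\ref{lem:pop} with $v=h$
finishes the proof.
\end{proof}

\section{Lower Bounds in Binary Classification}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
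Note that $\epsilon\le\frac14$. Put $p=\epsilon^\alpha$ and
$N=\lceil256A/\epsilon^2\rceil$, so that $N\ge256Tp\epsilon^2$ and
$256\le N\epsilon^2\le257A$. Take orthonormal vectors
$e_0,\dots,e_{N+1},e'_1,\dots,e'_{T^3}$ and let
\[
x=(e_0+e_i+e'_j)/\sqrt3.
\]
The \emph{cluster} $i$ is uniform on $[N]$ with probability $p$, and equals
$N+1$ otherwise. The \emph{tag} $j$ is independent and uniform on $[T^3]$. For
$\zeta\in\{\pm1\}^N$, let $h(x)[1]=\PP(y=2\mid x)$ equal
$\frac12+\epsilon\zeta_i$ on cluster $i\le N$, and $0$ on cluster $N+1$.

\emph{Part (a).} The gap is $2\epsilon$ on a set of mass $\epsilon^\alpha$ and
$1$ elsewhere, which gives both noise conditions. Let $X$ have rows
$x_t^\top$. With probability at least $1-1/(2T)$ the tags are distinct, and
then $XX^\top\succeq I/3$. For $z\sim N(0,\Sigma^{l-1})$ we have
$\sigma(z)=(z+|z|)/2$ and $\E[z|z|^\top]=0$, so
\[
\Sigma^l=2\E[\sigma(z)\sigma(z)^\top]\succeq\Sigma^{l-1}/2,
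\qquad\text{whence}\qquad
\bH\succeq2^{-L}XX^\top\otimes I_2\succeq2^{-L}I/3.
\]
The two coordinates of $h$ are the linear functions $\langle w_\pm,x\rangle$,
where
\[
w_\pm=\sqrt3\Big(\tfrac12e_0\pm\Big(\epsilon\sum_{i\le N}\zeta_ie_i
-\tfrac12e_{N+1}\Big)\Big).
\]
Since $X^\top(XX^\top)^{-1}X$ is an orthogonal projection,
\begin{equation}\label{eq:linear}
S^2\le2^L\big(\|w_+\|^2+\|w_-\|^2\big).
\end{equation}
The right side equals $2^L(3+6N\epsilon^2)\le2^{L+11}A$.

\emph{Part (b).} Draw $\zeta$ uniformly. It suffices to show that any
classifier built from the sample, $S$ and independent randomness has expected
excess risk at least $p\epsilon/64$, since $Tp\epsilon/64$ is the stated bound.

Let $\nu_i$ be the number of inputs in cluster $i$. By Markov's inequality,
with probability at least $\frac14$ we have $\sum_{i\le N}\nu_i\le2Tp$ and
distinct tags. Fix such inputs. At least $N/2$ clusters in $[N]$ have
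$\nu_i\le4Tp/N\le1/(64\epsilon^2)$. Group these into pairs with equal counts.
At most one cluster per count is left over, hence at most
$1+1/(64\epsilon^2)\le N/4$ in total. So at least $N/4$ clusters are paired.

Fix a pair. Condition on all other signs and on the event, of probability
$\frac12$, that its two signs differ. Two equally likely sign vectors remain.
Exchanging the samples of the two clusters is a permutation of $[T]$ that
preserves all inner products, and hence $\bH$. It carries the vector $h$ of one
sign vector to that of the other. Therefore \emph{both give the same value of
$S$}.

The two laws of the labels differ in at most $1/(32\epsilon^2)$ independent
coordinates. Each contributes Kullback--Leibler divergence
$2\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le16\epsilon^2$. By Pinsker's
inequality, their total variation distance is at most $\frac12$. At any point
of either cluster the two sign vectors have opposite optimal classes, so the
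two probabilities of choosing the wrong class sum to at least $\frac12$.

Averaging over $\zeta$, the classifier is wrong with probability at least
$\frac18$ at every point of every paired cluster. These points have mass at
least $p/4$, and a wrong choice costs $2\epsilon$. The expected excess risk is
therefore at least $\frac14\cdot\frac18\cdot\frac p4\cdot2\epsilon=p\epsilon/64$.
\end{proof}

\subsection{Label Complexity}

\begin{proof}[Proof of Proposition~\ref{prop:labels}]
Use the inputs above with $p=1$ and $N=\lceil\sqrt T\rceil$. Under
$\mathcal D_0$ every label is $1$. Under $\mathcal D_i$, for $i\in[N]$, the
label is $2$ on cluster $i$ and $1$ elsewhere. The coordinates of $h$ are
linear, with $(w_+,w_-)=\sqrt3(0,e_0)$ or $\sqrt3(e_i,e_0-e_i)$. So the bound
on $\bH$ is unchanged, and \eqref{eq:linear} gives $S^2\le9\cdot2^L$.

Suppose $\E\,\mathbf N(T)\le N/2$ under $\mathcal D_0$, as otherwise we are
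done. Then some cluster $i$ is, with probability at least $\frac12$, never
queried. Run the learner under $\mathcal D_0$ and $\mathcal D_i$ with the same
inputs and internal randomness. On that event the two runs use the same
classifiers, and in each round every point of cluster $i$ is misclassified in
one of the runs. The two expected regrets therefore sum to at least
$T/(2N)\ge\sqrt T/4$.
\end{proof}

\end{document}
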